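# Transfer Learning for High-dimensional Quantile Regression with an Ill-conditioned Target or Ill-conditioned Sources: Nearly Matching Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for sparse quantile regression when the pooled source design is well conditioned but either the target or the individual sources are not. Covariates are bounded and sub-Gaussian, error densities are Lipschitz and bounded below at zero, and the loss is squared prediction error on the target. The target coefficient is $s$-sparse, and the source and target sample sizes satisfy $N\ge n_0\gtrsim s^2\log p$.

Suppose first that the target covariance has norm at most $\kappa$, and that the source coefficients and their pooled coefficient are $\ell_1$-close to the target. Then the pooled rate $s\log p/N$ is multiplied by $\min\{\sqrt\kappa,s,\sqrt{N/n_0}\}$. Suppose instead that the sources are each as large as the target, with possibly singular covariances of norm at most $\kappa$. Then $\ell_0$ or $\ell_1$ contrasts cost what they would with $n_0/\kappa$ target observations, up to the target-only rate.

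For $s\le p^{1/3}$, and at least $\kappa$ sources of equal size in the second case, our lower bounds match within a factor $\log p$. For an unrestricted target covariance and $N\le s^2n_0$ they match up to constants. The minimax rate is then the bound of Qiao, He and Zhou (2024), including its term $s\log p/\sqrt{Nn_0}$.

## 1 Introduction

Transfer learning uses a large source sample to improve a model fitted to a small target sample. For sparse regression the gain is well understood when all designs are well conditioned. Let the target coefficient in $\mathbb R^p$ be $s$-sparse, let there be $n_0$ target and $N$ source observations, and put
$$\lambda_0=\sqrt{\log p/n_0},\qquad \lambda=\sqrt{\log p/N}.$$
If the sources lie within $\ell_1$-distance $m\le s\lambda_0$ of the target, the benchmark squared error is $s\lambda^2+m^2\wedge m\lambda_0$ (Li et al., 2022).

For quantile regression, Qiao et al. (2024, Theorems 3.1 and 3.2) bound a covariance-weighted squared error by
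$$s\lambda\lambda_0+m\lambda_0\quad(\ell_1\text{ contrasts}),\qquad s\lambda^2+sm\lambda_0^2\quad(\ell_0\text{ contrasts}).\tag{1}$$
Both bounds look loose. The first contains the geometric mean of the pooled rate $s\lambda^2$ and the target-only rate $s\lambda_0^2$. The second, stated without any similarity between covariances, never improves on the target-only rate when $m\ge1$. We show that the possible improvement is governed in each case by one kind of ill-conditioning.

**Comparison with existing work and contributions**

The theory for generalized linear models (Tian & Feng, 2023) and quantile regression (Huang et al., 2022; Zhang & Zhu, 2025) obtains its best rates when the studies have similar Hessians. The geometric-mean term also appears in Huang et al. (2022). Li et al. (2021), He et al. (2024) and Bai et al. (2024) relax similarity but keep a nondegenerate design in every population. Bai et al. is the closest work. They bound the eigenvalues of each study's Hessian on both sides, and for densities of constant order their lower bound is the benchmark above.

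We use the target covariance to weight the error. Under the conditions of Section 3, we obtain the following rates, each capped at $s\lambda_0^2$ and optimal within a factor $\log p$.

| Covariance allowed norm $\kappa$ | Contrasts | Rate |
|---|---|---|
| Target | $\ell_1$ | $\min\{\sqrt\kappa,s,\sqrt{N/n_0}\}\,s\lambda^2+m^2\wedge m\lambda_0$ |
| Each source | $\ell_0$ | $s\lambda^2+\kappa m\lambda_0^2$ |
| Each source | $\ell_1$ | $s\lambda^2+m^2\wedge\sqrt\kappa\,m\lambda_0$ |

For bounded $\kappa$, both bounds in (1) can be improved. For large $\kappa$, the first is sharp up to constants when $N\le s^2n_0$, and the second is sharp when $m=1$.

Converting a Euclidean error bound to the target norm costs a factor $\kappa$. Similarly, a likelihood ratio bounded by $\kappa$ divides the effective sample size by $\kappa$ in kernel regression (Ma et al., 2023). The first row shows that sparsity and bounded covariates reduce this cost to $\sqrt\kappa$.

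The lower bound in that row builds on the difficulty of estimating the sum of a sparse vector (Cai & Low, 2004; Collier et al., 2017; Cai & Guo, 2017). The estimator combines debiasing (Zhang & Zhang, 2014; Javanmard & Montanari, 2014), a constraint of CLIME type (Cai et al., 2011), and a variant of the transductive Dantzig selector (Alquier & Hebiri, 2012). The other rows rest on a count of the coefficients that singular sources cannot distinguish, followed by selection from a net in the manner of Le Cam and Birgé.

We close with notation. Write $\|v\|_A^2=v^{\mathrm T}Av$ and $L=\log p$, and let $\|A\|_{\max}$ be the largest absolute entry of $A$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\tau,\underline f,l_0,v_0,\gamma,C_1$ below. Let $\mathcal Z_d$ be the set of averages of $d$ elements of $\{0,\pm e_1,\dots,\pm e_p\}$, with repetition allowed.

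## 2 Methodology

### 2.1 Problem setup

There are independent studies $k=0,\dots,K$. Study $k$ supplies $n_k$ independent observations from
$$y=x^{\mathrm T}\omega^{(k)}+\epsilon,\qquad \mathbb P_k(\epsilon\le0\mid x)=\tau .$$
The target coefficient is $\beta^*=\omega^{(0)}$, and the contrasts are $\delta^{(k)}=\beta^*-\omega^{(k)}$. We assume $\|\beta^*\|_0\le s$ and $\|\delta^{(k)}\|_q\le m$, where $q\in\{0,1\}$. Put
$$N=\sum_{k\ge1}n_k,\quad \alpha_k=\frac{n_k}N,\quad \Sigma_k=\mathbb E_k xx^{\mathrm T},\quad \bar\Sigma=\sum_{k\ge1}\alpha_k\Sigma_k .$$
The cost of a contrast at noise level $t$ is $\Phi_0(t)=mt^2$ or $\Phi_1(t)=m^2\wedge mt$.

For a class $\mathcal P$ of models, the minimax rate $\mathfrak R(\mathcal P)$ is the infimum of those $t$ for which some estimator satisfies $\|\hat\beta-\beta^*\|_{\Sigma_0}^2\le t$ with probability at least $3/4$ throughout $\mathcal P$.

Let $\hat Q_I(b)$ be the average of $\rho_\tau(y-x^{\mathrm T}b)$ over a sample $I$, where $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$. Write $\hat Q_k$ when $I$ is study $k$. Split the target into halves $I_0'$ and $I_0''$.

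The algorithms take $s,m,\kappa$ as inputs, and their constants are fixed in the proofs. If a step cannot be carried out, they return zero.

### 2.2 The algorithm for an ill-conditioned target

The usual procedure fits the pooled sources and then corrects the fit on the target. We insert a step that also makes the pooled fit accurate along the columns of $\Sigma_0$. These columns have length at most $\sqrt\kappa$, which is where the square root comes from.

**Algorithm 1.**

1. *Sampling.* Draw $3n$ independent labels with law $(\alpha_k)$, where $n=\lfloor N/6\rfloor$. For each label take the next unused observation of that source. Form three folds $I_1,I_2,I_3$ of size $n$.

2. *Pooled fit.* Let $\hat\omega$ minimize $\hat Q_{I_1}(b)+\mu\|b\|_1$, where $\mu=C\lambda$. Put $R=C(s\lambda+m)$. If $m\ge s\lambda$ or $\sqrt\kappa\ge s\wedge\sqrt{N/n_0}$, set $\hat b=\hat\omega$ and $M=R+C_1m$, and go to Step 5.

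3. *Linear functionals.* Put $h=(s\lambda^2)^{1/5}\vee s^2\lambda^2$, $\eta=h/\sqrt s$ and $d=\lceil sh^2\rceil$. Compute the smoothed Hessian
$$\hat H=\frac1{2nh}\sum_{i\in I_2}\mathbb 1\{|y_i-x_i^{\mathrm T}\hat\omega|\le h\}\,x_ix_i^{\mathrm T}.$$
For a unit vector $u$, choose $w$, without using $I_3$, such that
$$\|\hat Hw-u\|_\infty\le C\eta,\qquad \|w\|_1\le C/\eta,\qquad \|w\|_2\le C.\tag{2}$$
Set
$$\hat t(u)=u^{\mathrm T}\hat\omega+\frac1n\sum_{i\in I_3}w^{\mathrm T}x_i\big(\tau-\mathbb 1\{y_i\le x_i^{\mathrm T}\hat\omega\}\big),$$
and extend $\hat t$ to all $u$ by positive homogeneity.

4. *Alignment.* Let $\hat\Sigma_0$ be the sample second-moment matrix of $I_0'$. Choose $S$ with $0\preceq S\preceq\kappa I$, diagonal at most one, and $\|S-\hat\Sigma_0\|_{\max}\le C\lambda_0$. Choose $\hat b$ with $\|\hat b-\hat\omega\|_1\le R$ and
$$|z^{\mathrm T}S\hat b-\hat t(Sz)|\le C\sqrt d\,\lambda\|Sz\|_2\quad\text{for all }z\in\mathcal Z_d.\tag{3}$$
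Set $M=C_1m$.

5. *Target correction.* Return a minimizer $\hat\beta$ of $\hat Q_{I_0''}(b)$ over $\|b-\hat b\|_1\le M$.

All the programs are convex. If $N\ge s^{7/2}\log p$, then $d=1$ and their total size is polynomial.

### 2.3 The algorithm for ill-conditioned sources

A singular source does not identify its own coefficient, so we do not rely on separate fits. The sources jointly produce a list of candidates, and the target chooses among them. Put
$$\psi=s\lambda^2+\Phi_q(\sqrt\kappa\lambda_0),\qquad m_1=\begin{cases}m,&q=0,\\ \lfloor m/(\sqrt\kappa\lambda_0)\rfloor,&q=1.\end{cases}$$

**Algorithm 2.**

1. *Localization.* Let $\tilde\beta$ minimize $\hat Q_{I_0'}$ over $s$-sparse vectors. Let $\mathcal B$ be the set of $s$-sparse $b$ with $\|b-\tilde\beta\|_2\le C\sqrt s\lambda_0$.

2. *Profiling.* Define
$$\mathcal L(b)=\sum_{k\ge1}\alpha_k\min_{\|z\|_0\le m_1}\hat Q_k(b-z),\qquad \mathcal C=\{b\in\mathcal B:\mathcal L(b)\le\inf_{\mathcal B}\mathcal L+C\psi\}.$$

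3. *Selection.* Take a maximal subset $\mathcal N$ of $\mathcal C$ whose points are at Euclidean distance at least $\varrho=C'\sqrt\psi$ from each other. Return a minimizer $\hat\beta$ of $\hat Q_{I_0''}$ over $\mathcal N$.

This algorithm uses exhaustive search. Its purpose is to establish the statistical rate.

## 3 Statistical theory

The following assumptions are in force throughout.

**Assumption 3.1.** In each study the conditional density $f_k(\cdot\mid x)$ of $\epsilon$ is $l_0$-Lipschitz, and $f_k(0\mid x)\ge\underline f>0$.

**Assumption 3.2.** In each study $\|x\|_\infty\le1$, and $\mathbb P_k(|x^{\mathrm T}u|>t\|u\|_{\Sigma_k})\le2e^{-t^2/v_0^2}$ for all $u$ and $t>0$. Moreover $\gamma I\preceq\bar\Sigma\preceq\gamma^{-1}I$.

**Assumption 3.3.** For a sufficiently large constant $C_0$, we have $p\ge C_0$, $K\le p$, $\min_kn_k\ge C_0\log p$ and $N\ge n_0\ge C_0s^2\log p$. If $q=0$, then $m$ is an integer in $[1,s]$. If $q=1$, then $0\le m\le s\lambda_0$.

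The conditions on $n_0$ and $m$ are those of Qiao et al. Sub-Gaussianity is stronger than their tail conditions.

For the lower bounds we take $l_0\ge1/4$, $v_0\ge2$, $\gamma\le1/4$, and $\underline f$ at most the standard normal density at its $\tau$-quantile. Our examples have Gaussian errors, known designs and positive definite covariances. We always take $\kappa\ge1$.

### 3.1 Estimation with an ill-conditioned target

Let $\mathcal T(\kappa)$ be the class with $q=1$ in which $\Sigma_0\preceq\kappa I$, $\Sigma_k\preceq\gamma^{-1}I$ for $k\ge1$, and some $\omega^*$ satisfies
$$\sum_{k\ge1}\alpha_k\mathbb E_k\big[x(\tau-\mathbb 1\{y\le x^{\mathrm T}\omega^*\})\big]=0,\qquad \|\omega^*-\beta^*\|_1\le C_1m.\tag{4}$$
Here $C_1\ge1$ is fixed. Condition (4) is the conclusion that Qiao et al. draw from Hessian similarity in their Lemma A.1, applied to the sources alone. It is automatic when $K=1$.

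**Proposition 3.1.** In $\mathcal T(\kappa)$, $\|\hat\omega-\omega^*\|_1\le R$ with probability at least $1-Cp^{-2}$. Suppose also that $m<s\lambda$, and let $\mathcal U$ be a set of at most $(2p+1)^d$ vectors independent of the sources. Then, with probability at least $1-Cp^{-2}$, each $\hat t(u)$ is defined and
$$|\hat t(u)-u^{\mathrm T}\omega^*|\le C\sqrt d\,\lambda\|u\|_2\quad\text{for all }u\in\mathcal U .$$

**Theorem 3.1.** Let $\theta=\min\{\sqrt\kappa,\,s,\,\sqrt{N/n_0}\}$.

(a) In $\mathcal T(\kappa)$, with probability at least $1-p^{-1}$, Algorithm 1 satisfies
$$\|\hat\beta-\beta^*\|_{\Sigma_0}^2\lesssim\theta\,\frac{s\log p}N+\Phi_1(\lambda_0).\tag{5}$$

(b) If $s\le p^{1/3}$, then
$$\mathfrak R(\mathcal T(\kappa))\gtrsim\frac{s(\theta+\log p)}N+\Phi_1(\lambda_0).$$
If in addition $\kappa\ge p^{1/6}\min\{s^2,N/n_0\}$, then $\mathfrak R(\mathcal T(\kappa))$ has the order of the right side of (5).

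Since $\operatorname{tr}\Sigma_0\le p$, the choice $\kappa=p$ places no restriction on the target covariance.

**Corollary 3.1.** If $s\le p^{1/3}$ and $N\le s^2n_0$, then
$$\mathfrak R(\mathcal T(p))\asymp\frac{s\log p}{\sqrt{Nn_0}}+m\sqrt{\frac{\log p}{n_0}} .$$

Indeed, $\theta=\sqrt{N/n_0}$ here. If $m\le\lambda_0$, then $m\lambda_0\le s\lambda\lambda_0$, so $\Phi_1(\lambda_0)$ may be replaced by $m\lambda_0$.

**Remark 3.1.** This is the first bound in (1). Its geometric-mean term is unavoidable even when every contrast is zero, the sources are isotropic, and $\Sigma_0\succeq I/4$. For example, with $m=0$ and $N=sn_0$, transfer gains a factor $s$ for a well-conditioned target but only $\sqrt s$ in the worst case.

**Remark 3.2.** Assumption 3.4 of Qiao et al. also compares the target Hessian with the pooled Hessian. We drop that comparison, and our example does not satisfy it with a bounded constant as $\theta$ grows. When $\kappa$ is bounded, (5) removes the geometric-mean term.

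### 3.2 Estimation with ill-conditioned sources

Let $\mathcal S_q(\kappa)$ be the class with $\gamma I\preceq\Sigma_0\preceq\gamma^{-1}I$ and $\Sigma_k\preceq\kappa I$ for $k\ge1$. Every source may be singular, and (4) is not required. The next result counts the changes of $\beta^*$ that all sources can conceal by changing their contrasts.

**Proposition 3.2.** Suppose $\Sigma_k\preceq\kappa I$ for $k\ge1$. Let $\mathcal V$ be a $\varrho$-separated set in Euclidean norm, with $\varrho\ge4\gamma^{-3/2}\varepsilon>0$. Suppose each $v\in\mathcal V$ admits $2m_1$-sparse vectors $z_k$ with $\sum_{k\ge1}\alpha_k\|v+z_k\|_{\Sigma_k}^2\le\varepsilon^2$. Then, for $t\ge\varrho$,
$$\#\{v\in\mathcal V:\|v\|_2\le t\}\le\exp\{C\kappa m_1(t/\varrho)^2\log p\}.$$

The supports of the $z_k$ may all differ, yet the exponent involves $\kappa$ rather than $K$.

**Theorem 3.2.** Suppose $n_k\ge n_0$ for every $k$.

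(a) In $\mathcal S_q(\kappa)$, with probability at least $1-p^{-1}$, Algorithm 2 satisfies
$$\|\hat\beta-\beta^*\|_{\Sigma_0}^2\lesssim s\lambda^2+s\lambda_0^2\wedge\Phi_q(\sqrt\kappa\lambda_0).\tag{6}$$

(b) If $s\le p^{1/3}$, $\kappa\le K$ and $n_1=\dots=n_K$, then
$$\mathfrak R(\mathcal S_q(\kappa))\gtrsim s\lambda^2+\frac s{n_0}\wedge\Phi_q\big(\sqrt{\kappa/n_0}\big).$$
Under the same conditions, the minimax rate has the order of the right side of (6) in either of these cases:

- (i) $\kappa^2\le s$ and $\kappa\,\Phi_q(\sqrt\kappa\lambda_0)\le s\lambda_0^2$;
- (ii) $q=0$ and $\kappa\ge2sp^{1/6}$.

The restriction $\kappa\le K$ loses only a constant, because equal sizes give $\Sigma_k\preceq K\bar\Sigma$.

**Remark 3.3.** For $q=0$, the factor $sm$ in (1) becomes $s\wedge\kappa m$. In case (ii), one nonzero entry per contrast rules out any improvement in rate over the target-only estimator. This holds however large the sources are, although their pooled design is well conditioned.

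Qiao et al. observe that their $\ell_0$ analysis needs fewer heterogeneity assumptions than their $\ell_1$ analysis. Measured by $\kappa$, the $\ell_0$ model is the more sensitive one. Its contrast term grows like $\kappa$, whereas the $\ell_1$ term grows like $\sqrt\kappa$ and never exceeds $m^2$.

## 4 Conclusion

In the settings studied here, an ill-conditioned target inflates the pooled term, while ill-conditioned sources inflate the contrast term. The two extremes account for the apparent slack in (1). We have not determined the exact logarithmic factor for intermediate $\kappa$, or the rate when both kinds of ill-conditioning occur together. Adaptation to $(s,m,\kappa)$ and an efficient version of Algorithm 2 also remain open.

## A Appendix: Proofs of the main results

We repeatedly use three facts. First, $\|v\|_{\Sigma_k}\le\|v\|_1$. Second, an $l_0$-Lipschitz density is at most $\sqrt{l_0}$. Third, $s\lambda\le s\lambda_0\le C_0^{-1/2}$ is as small as we wish.

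### A.1 Technical lemmas

In $\mathcal T(\kappa)$, consider the mixture $\bar{\mathbb P}=\sum_{k\ge1}\alpha_k\mathbb P_k$. Under it, $x^{\mathrm T}u$ has sub-Gaussian norm $\lesssim\|u\|_2\asymp\|u\|_{\bar\Sigma}$. The conditional density $f^*$ of $y-x^{\mathrm T}\omega^*$ is a mixture of the $f_k$, each shifted by at most $(1+C_1)m$. Hence $f^*$ is $l_0$-Lipschitz and $f^*(0\mid x)\ge\underline f/2$.

**Lemma A.1.** Let $(\mathbb P,\omega,\Sigma)$ be $(\mathbb P_k,\omega^{(k)},\Sigma_k)$ or, in $\mathcal T(\kappa)$, $(\bar{\mathbb P},\omega^*,\bar\Sigma)$. The excess risk $\mathcal E(\Delta)=\mathbb E[\rho_\tau(y-x^{\mathrm T}(\omega+\Delta))-\rho_\tau(y-x^{\mathrm T}\omega)]$ satisfies
$$c(\|\Delta\|_\Sigma^2\wedge\|\Delta\|_\Sigma)\le\mathcal E(\Delta)\le C\|\Delta\|_\Sigma^2 .$$

**Lemma A.2.** Each of the following holds with probability at least $1-p^{-3}$.

(i) Fix $w$, $M$ and a sample $I$ of independent observations. Uniformly over $\|\Delta\|_1\le M$, the difference $\hat Q_I(w+\Delta)-\hat Q_I(w)$ is within $CM\sqrt{L/|I|}$ of its mean.

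(ii) Take samples from one or more studies, of total size $n_*$ and proportions $\pi_k$. Fix $w_k$ with $\|w_k-\omega^{(k)}\|_{\Sigma_k}\le a$. For $\Delta=(\Delta_k)$ put
$$\|\Delta\|^2=\sum_k\pi_k\|\Delta_k\|_{\Sigma_k}^2,\qquad \hat D(\Delta)=\sum_k\pi_k\{\hat Q_k(w_k+\Delta_k)-\hat Q_k(w_k)\}.$$
Let $V$ be a union of at most $p^\nu$ subspaces of dimension at most $\nu$, where $\nu\ge1$, and fix $T$ with $T^2\ge C_*(\nu L/n_*+a^2)$. Then
$$\hat D(\Delta)\ge c_*T(\|\Delta\|-2T)$$
for every $\Delta\in V$ with $\max_k\|\Delta_k\|_{\Sigma_k}\le1\vee(\|\Delta\|/T)$. For a single study and $T\le1$, this last condition is automatic.

**Lemma A.3** (Maurey's argument). Let $A\succeq0$ have diagonal at most one, and let $\|v\|_1\le M$. There is a random $z\in\mathcal Z_d$ with $M\,\mathbb Ez=v$ and $\mathbb E\|Mz-v\|_A^2\le M^2/d$.

**Lemma A.4** (Fano's method). Let $G\ge1$ and $J\ge2^{10}$. Attach to each word $\sigma\in\{1,\dots,J\}^G$ a prior on models in $\mathcal P$, all with the same $\Sigma_0$. Let $P_\sigma$ be the resulting law of the data. Suppose that:

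- $\mathrm{KL}(P_\sigma\|P_\circ)\le\frac1{10}G\log J$ for all $\sigma$ and one law $P_\circ$;
- target coefficients attached to words differing in at least $G/2$ places have squared $\Sigma_0$-distance at least $\Lambda$.

Then $\mathfrak R(\mathcal P)\ge\Lambda/4$.

### A.2 Proof of Proposition 3.1

The number of labels equal to $k$ is binomial with mean at most $n_k/2$. It exceeds $n_k$ with probability at most $e^{-n_k/6}$. Outside an event of probability $p^{-2}$, the three folds therefore coincide with independent samples from $\bar{\mathbb P}$, and we treat them as such.

**Pooled fit.** Let $F(\Delta)$ be the penalized objective at $\omega^*+\Delta$ minus its value at $\omega^*$. By (4),$$\|\omega^*+\Delta\|_1-\|\omega^*\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|_2-2C_1m .$$
Choose $\mu=C\lambda$ so that the deviation in Lemma A.2(i), with radius $R$, is at most $\mu R/4$. On $\|\Delta\|_1\le R\le1$, Lemma A.1 gives
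$$F(\Delta)\ge c\|\Delta\|_2^2-\frac{\mu R}4+\mu\big(\|\Delta\|_1-2\sqrt s\|\Delta\|_2-2C_1m\big)\ge\frac c2\|\Delta\|_2^2+\mu\Big(\|\Delta\|_1-\frac R2\Big),$$
provided $R\ge8\mu s/c+8C_1m$. Thus $F>0$ on the boundary of this ball. By convexity, $\Delta=\hat\omega-\omega^*$ satisfies $\|\Delta\|_1\le R$ and $\|\Delta\|_2^2\lesssim\lambda R$.

**Feasibility of (2).** Now let $m<s\lambda$, and put $r=\sqrt s\lambda$ and $\zeta=\lambda/\sqrt h$. Then $\|\Delta\|_1\lesssim s\lambda$ and $\|\Delta\|_2\lesssim r$. The inequalities $h^{5/2}\ge r$, $h\ge s^2\lambda^2$ and $\sqrt d\le1+\sqrt s\,h$ imply
$$r\le h,\qquad \zeta/\eta\le h,\qquad s\zeta\le1,\qquad \sqrt d\,\zeta\le2\eta.\tag{7}$$

Condition on $I_1$ and $\mathcal U$, and normalize the nonzero vectors of $\mathcal U$. The mean of $\hat H$ is
$$H=\bar{\mathbb E}[\varphi(x)xx^{\mathrm T}],\qquad \varphi(x)=\frac1{2h}\int_{-h}^hf^*(x^{\mathrm T}\Delta+t\mid x)\,dt .$$
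Since $h$ and $R$ are small, $\varphi\ge\underline f/4$ and $H\succeq cI$.

For fixed $w$, each coordinate of $\hat Hw$ averages variables bounded by $\|w\|_1/h$, with second moment $\lesssim\|w\|_2^2/h$. Bernstein's inequality gives, for $j\ge1$ and with probability at least $1-p^{-5j}$,
$$\|(\hat H-H)w\|_\infty\lesssim\sqrt j\,\zeta\|w\|_2+j\zeta^2\|w\|_1.\tag{8}$$

Let $w_u$ minimize $\frac12w^{\mathrm T}Hw-u^{\mathrm T}w+\eta\|w\|_1$. Its optimality conditions give
$$\|Hw_u-u\|_\infty\le\eta,\qquad w_u^{\mathrm T}Hw_u+\eta\|w_u\|_1=u^{\mathrm T}w_u .$$
Hence $\|w_u\|_2\le C$ and $\|w_u\|_1\le C/\eta$. Apply (8) with $j=d$ to each $w_u$. By (7) and a union bound, every $w_u$ satisfies (2). Applying (8) with $j=1$ to $\Delta$ also gives $\|(\hat H-H)\Delta\|_\infty\lesssim r\zeta$.

**Bias and noise.** For any $w$ satisfying (2),
$$|\Delta^{\mathrm T}(u-Hw)|\le\|\Delta\|_1\|u-\hat Hw\|_\infty+\|(\hat H-H)\Delta\|_\infty\|w\|_1\lesssim s\lambda\eta+r\zeta/\eta\lesssim hr .$$
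By (4), the mean of $\hat t(u)-u^{\mathrm T}\omega^*$ given the first two folds is
$$u^{\mathrm T}\Delta-\bar{\mathbb E}\Big[w^{\mathrm T}x\int_0^{x^{\mathrm T}\Delta}f^*(t\mid x)\,dt\Big].$$
The integral differs from $\varphi(x)x^{\mathrm T}\Delta$ by at most $l_0(h+|x^{\mathrm T}\Delta|)|x^{\mathrm T}\Delta|$. The mean is therefore $\Delta^{\mathrm T}(u-Hw)+O(hr+r^2)=O(hr)$, and $hr\le\sqrt d\,\lambda$.

The centered average over $I_3$ has sub-Gaussian norm $\lesssim n^{-1/2}$. A union bound over $\mathcal U$ bounds it by $C\sqrt d\,\lambda$. ∎

### A.3 Proof of Theorem 3.1

**Upper bound.** Suppose the ball in Step 5 contains $\beta^*+v$, where $v$ is independent of $I_0''$ and $\|v\|_1+2M\le1$. Lemma A.2(i), centered at $\beta^*+v$, gives $\mathcal E(\hat\beta-\beta^*)\le\mathcal E(v)+CM\lambda_0$. Also $\|\hat\beta-\beta^*-v\|_1\le2M$. By Lemma A.1,
$$\|\hat\beta-\beta^*\|_{\Sigma_0}^2\lesssim\|v\|_{\Sigma_0}^2+M^2\wedge M\lambda_0.\tag{9}$$

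If Steps 3 and 4 are skipped, take $v=0$, with $M\lesssim s\lambda+m$. When $m\ge s\lambda$, the bound is $O(\Phi_1(\lambda_0))$. Otherwise it is $O(s^2\lambda^2\wedge s\lambda\lambda_0)=O(\theta s\lambda^2)$.

In the remaining case $m<s\lambda$ and $\theta=\sqrt\kappa<s\wedge\sqrt{N/n_0}$. Then $s^2\lambda^2\le n_0/N\le1/\kappa$ and $s\lambda^2\le\kappa^{-3/2}$. It follows that $h^2\le\kappa^{-1/2}$, and so
$$d\kappa\le\kappa+sh^2\kappa\le2s\sqrt\kappa.\tag{10}$$

By Hoeffding's inequality, $\Sigma_0$ is an admissible choice of $S$ with probability at least $1-p^{-2}$. On that event $\|S-\Sigma_0\|_{\max}\lesssim\lambda_0$. Proposition 3.1, with $\mathcal U=S\mathcal Z_d$, shows that $\omega^*$ is an admissible choice of $\hat b$.

Put $v=\hat b-\omega^*$. Then $\|v\|_1\le2R$, and (3) gives
$$z^{\mathrm T}Sv\lesssim\sqrt d\,\lambda\|Sz\|_2\le\sqrt{d\kappa}\,\lambda\|z\|_S\qquad(z\in\mathcal Z_d).$$
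Average this inequality over the random $z$ of Lemma A.3, with radius $2R$, to obtain
$$\|v\|_S^2\lesssim\sqrt{d\kappa}\,\lambda\big(\|v\|_S+R/\sqrt d\big).$$
By (10), $\|v\|_S^2\lesssim d\kappa\lambda^2+\sqrt\kappa R\lambda\lesssim\sqrt\kappa\,s\lambda^2$. Replacing $S$ by $\Sigma_0$ costs $O(\lambda_0R^2)=O(s\lambda^2)$.

Finally, $\beta^*+v=\hat b+(\beta^*-\omega^*)$ lies in the ball of Step 5, so (9) proves (5). The failure probabilities sum to at most $Cp^{-2}\le p^{-1}$.

**Lower bound.** In all constructions the errors are independent of the covariates and normal, with variance one and $\tau$-quantile zero. Each covariate vector is a linear image of independent random signs, so it satisfies the sub-Gaussian condition. The law $P_\circ$ has all coefficients zero. Unless stated otherwise, $J=\lfloor p^{1/6}\rfloor$.

*The benchmark terms.* Give every study independent sign covariates and zero contrast. Form $G=s$ groups of $J$ coordinates, and put the value $t=c\lambda$ on coordinate $\sigma_g$ of group $g$. The divergence is $(N+n_0)st^2/2\le c^2sL$. Lemma A.4 gives $\mathfrak R\gtrsim s\lambda^2$, for $\mathcal T(\kappa)$ and also for $\mathcal S_q(\kappa)$.

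The term $\Phi_1(\lambda_0)$ follows from the sparse construction of Section A.5 with $B=1$. That case needs no condition on the source sizes, and (4) holds with $\omega^*=0$.

*The new term.* Fix positive integers $\ell,D$ with
$$\ell\le s,\qquad \ell D\le\kappa,\qquad sD\le p^{5/6}.$$
We prove
$$\mathfrak R(\mathcal T(\kappa))\gtrsim\min\Big\{\frac{s\ell}N\log\Big(1+\frac{DL}\ell\Big),\ \frac{s\lambda_0^2}\ell\Big\}.\tag{11}$$

Form $G=\lfloor s/\ell\rfloor$ groups of $J$ blocks. Each block consists of $\ell$ cells of $D$ coordinates. This uses at most $sDJ\le p$ coordinates, and the rest are singleton blocks.

The sources have independent sign covariates. In the target, $x_j=(\xi_{\text{block}(j)}+\xi_j')/2$, with all signs independent. Thus $I/4\preceq\Sigma_0\preceq\kappa I$, and
$$\|v\|_{\Sigma_0}^2=\frac14\|v\|_2^2+\frac14\sum_{\text{blocks}}\Big(\sum_{j\in\text{block}}v_j\Big)^2.\tag{12}$$

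Given $\sigma$, choose one coordinate uniformly and independently from each cell of block $\sigma_g$, in every group $g$. Give these coordinates the value $t>0$, where
$$t^2=c_0\min\Big\{\frac1N\log\Big(1+\frac{DL}\ell\Big),\ \frac{\lambda_0^2}{\ell^2}\Big\}$$
and $c_0\le1$ is small. All studies use the resulting $s$-sparse vector $\beta$. By (12), the separation in Lemma A.4 holds with $\Lambda=G\ell^2t^2/4$.

Let $\beta,\beta'$ be independent draws for the same word, and let $x$ be a source covariate. The chi-square divergence of the source mixture from its null law satisfies
$$1+\chi^2=\mathbb E_{\beta,\beta'}\big[\mathbb E_x\exp\{(x^{\mathrm T}\beta)(x^{\mathrm T}\beta')\}\big]^N .$$
Both vectors have squared length $G\ell t^2\le s\lambda_0^2$, which is small. Using $e^u\le1+u+u^2e^{|u|}$ and sub-Gaussianity, the inner expectation is at most $1+\beta^{\mathrm T}\beta'+C(G\ell t^2)^2$.

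The two draws agree in each active cell independently with probability $1/D$. Therefore
$$\log(1+\chi^2)\le\frac{G\ell}D\big(e^{Nt^2}-1\big)+CNG^2\ell^2t^4 .$$
The first term is at most $c_0GL$, because $(1+u)^{c_0}\le1+c_0u$. The second is at most $2Cc_0GL$, because $Nt^2\le2c_0L$ and $G\ell^2t^2\le1$.

For each possible $\beta$, (12) bounds the target divergence by $n_0G\ell^2t^2/4\le c_0GL/4$. Given the sources, the target law is a mixture over such $\beta$, so convexity gives the same conditional bound. The chain rule and $\mathrm{KL}\le\log(1+\chi^2)$ now yield $\mathrm{KL}(P_\sigma\|P_\circ)\le Cc_0GL$. For small $c_0$, Lemma A.4 proves (11).

Take $\ell=\lfloor\theta\rfloor$, so that $s\lambda_0^2/\ell\ge s\ell\lambda^2$. The choice $D=\ell$ is admissible and gives $\mathfrak R\gtrsim\theta s/N$. If $\kappa\ge p^{1/6}\min\{s^2,N/n_0\}$, then $D=\ell J$ is admissible and gives $\mathfrak R\gtrsim\theta s\lambda^2$. ∎

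### A.4 Proof of Proposition 3.2

For each $v$, fix its vectors $z_k$ and put $\Pi(v)=\sum_k\alpha_k\Sigma_kz_k$. For a unit vector $u$, Cauchy–Schwarz gives
$$u^{\mathrm T}\{\bar\Sigma v+\Pi(v)\}=\sum_k\alpha_ku^{\mathrm T}\Sigma_k(v+z_k)\le\|u\|_{\bar\Sigma}\,\varepsilon\le\varepsilon/\sqrt\gamma .$$
The points $\Pi(v)$ are therefore separated by $\gamma\varrho-2\varepsilon/\sqrt\gamma\ge\gamma\varrho/2$. If $m_1=0$, they are all zero, so $\mathcal V$ has at most one point.

Otherwise let $g\sim N(0,I)$. Let $W$ be the supremum of $g^{\mathrm T}\Sigma_kz$ over $k$ and over $2m_1$-sparse $z$ with $\|z\|_{\Sigma_k}\le1$. Each of these variables has variance at most $\kappa$. Taking $1/2$-nets on each support reduces $W$, within a factor two, to a maximum of at most $K(5p)^{2m_1}$ variables. Hence $\mathbb EW\lesssim\sqrt{\kappa m_1L}$.

For $\|v\|_2\le t$,
$$g^{\mathrm T}\Pi(v)\le W\sum_k\alpha_k\|z_k\|_{\Sigma_k}\le W(\varepsilon+\|v\|_{\bar\Sigma})\lesssim Wt .$$
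Sudakov's inequality says that $\mathbb E\max_jg^{\mathrm T}u_j\ge c\delta\sqrt{\log M}$ for any $M$ points $u_j$ separated by $\delta$. Applied to the points $\Pi(v)$, it gives $\varrho\sqrt{\log M}\lesssim t\sqrt{\kappa m_1L}$. ∎

### A.5 Proof of Theorem 3.2

**Upper bound.** There are $m_1$-sparse vectors $\delta_k^\circ$ with $\|\delta_k^\circ-\delta^{(k)}\|_{\Sigma_k}\le a$. For $q=0$ take $a=0$. For $q=1$ take $a=m/\sqrt{m_1\vee1}$, using Lemma A.3 when $m_1\ge1$. In both cases $m_1\le s$, $a\le s\lambda_0$, and
$$\kappa m_1\lambda_0^2+a^2\le3\Phi_q(\sqrt\kappa\lambda_0).\tag{13}$$
Put $w_k=\beta^*-\delta_k^\circ$.

*Localization.* Lemma A.2(ii), applied to $I_0'$ with $T\asymp\sqrt s\lambda_0$, shows that $\beta^*\in\mathcal B$. For $b\in\mathcal B$, the vector $v=b-\beta^*$ then satisfies
$$\|v\|_2\lesssim\sqrt s\lambda_0,\qquad \|v\|_1\lesssim s\lambda_0.\tag{14}$$

Write the $k$th fitted coefficient in $\mathcal L(b)$ as $w_k+\Delta_k(b)$. Then $\Delta_k(b)=v+z_k$, where $z_k$ is $2m_1$-sparse. Comparison with $b-\delta_k^\circ=w_k+v$ gives
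$$\hat Q_k(w_k+\Delta_k(b))-\hat Q_k(w_k)\le\|v\|_1\le c_*/8 .$$
Apply Lemma A.2(ii) to each source separately, with $\nu=4s$ and $T=1/4$. With probability at least $1-p^{-2}$, this gives $\|\Delta_k(b)\|_{\Sigma_k}\le1$ for all $k$ and all $b\in\mathcal B$.

*Profiling.* Apply Lemma A.2(ii) to all sources together, with $\nu=2s+2Km_1$. Since $N\ge Kn_0$, (13) permits $T^2\asymp\psi$. Take the tolerance defining $\mathcal C$ to be $2c_*T^2$.

Now $\mathcal L(b)-\sum_k\alpha_k\hat Q_k(w_k)=\hat D(\Delta(b))$. This is at least $-2c_*T^2$ on $\mathcal B$ and at most zero at $\beta^*$. Hence $\beta^*\in\mathcal C$. Every $b\in\mathcal C$ has $\hat D(\Delta(b))\le2c_*T^2$, and therefore $\|\Delta(b)\|\le4T$.

For large $C'$, Proposition 3.2 thus applies to $\mathcal N-\beta^*$ with $\varepsilon=4T$.

*Selection.* By maximality, some $b^\circ\in\mathcal N$ lies within $\varrho$ of $\beta^*$. If $m_1=0$, it is the only point of $\mathcal N$.

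Otherwise condition on everything except $I_0''$. Let $b\in\mathcal N$ satisfy $t\le\|b-\beta^*\|_2<2t$, where $t\ge C_2\varrho$ and $C_2$ is a large constant. By Lemma A.1 and (14), $\hat Q_{I_0''}(b)-\hat Q_{I_0''}(b^\circ)$ has mean at least $ct^2$. Its summands have sub-Gaussian norm $\lesssim t$. It is therefore nonpositive with probability at most $e^{-c_2n_0t^2}$.

By Proposition 3.2 and (13), there are at most $e^{c_2n_0t^2/2}$ such points when $C'$ is large. Also $n_0\varrho^2\ge C'^2L/3$. Summing over $t=2^jC_2\varrho$, $j\ge0$, shows that $\|\hat\beta-\beta^*\|_2\le C_2\varrho$ outside an event of probability $p^{-2}$.

Together with (14), the squared error is $O(\psi\wedge s\lambda_0^2)$, which proves (6).

**Lower bound.** The term $s\lambda^2$ was proved in Section A.3, whose conventions we keep. We may assume $m>0$. The target has independent sign covariates.

Let $B\le\kappa$ be a power of two. Let $\chi_1,\dots,\chi_B$ be the rows of a Hadamard matrix, each with first entry one. Divide the coordinates into blocks of size $B$, and give any remaining coordinates independent signs.

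Assign the rows cyclically to the sources. In a source assigned row $l$, each covariate block is an independent random sign times $\chi_l$. Its covariance has norm $B$. Since $B\le K$, each row has frequency between $1/(2B)$ and $2/B$. As $\sum_l\chi_l\chi_l^{\mathrm T}=BI$, we have $I/2\preceq\bar\Sigma\preceq2I$.

Given $\beta$ supported on the blocks, define the contrast of such a source to equal $\chi_l^{\mathrm T}\beta_{\text{block}}$ on the first coordinate of each block, and zero elsewhere. Then
$$x^{\mathrm T}(\beta-\delta^{(k)})=0\quad\text{almost surely}.$$
The source laws do not depend on $\beta$, and the divergence from $P_\circ$ is $n_0\|\beta\|_2^2/2$.

To make the covariances positive definite, replace each source covariate by $(1-\varepsilon)x+\varepsilon\xi'$, with $\xi'$ an independent sign vector. For small $\varepsilon$ the assumptions persist. Over finitely many hypotheses, the added divergence is arbitrarily small.

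We use two constructions, both with $G=AB$ groups indexed by $(j,l)$, where $j\le A$ and $l\le B$.

*Dense construction.* Let $J=2^{10}$ and $A\le A_{\max}=\lfloor s/B\rfloor$. On block $j$, set $\beta$ equal to $\sum_l t(\sigma_{jl}/J)\chi_l/\sqrt B$. Put $t_*=n_0^{-1/2}$.

*Sparse construction.* Let $J=\lfloor p^{1/6}\rfloor$ and $A\le A_{\max}=\lfloor s/B^2\rfloor$. Give each group its own $J$ blocks, using at most $sJ\le p$ coordinates. On the block selected by $\sigma_{jl}$, set $\beta$ equal to $t\chi_l/\sqrt B$. Put $t_*=\lambda_0$.

In both constructions,
$$\|\beta\|_0\le s,\qquad \|\beta\|_2^2\le Gt^2,\qquad \|\delta^{(k)}\|_0\le A,\qquad \|\delta^{(k)}\|_1\le A\sqrt B\,t,$$
and the squared separation is $\gtrsim Gt^2$. If the contrasts are admissible and $t\le ct_*$, Lemma A.4 gives $\mathfrak R\gtrsim ABt^2$.

For $q=0$ choose $A=m\wedge A_{\max}$ and $t=ct_*$. For $q=1$ choose
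$$A=\Big\lceil\frac m{\sqrt B\,t_*}\Big\rceil\wedge A_{\max},\qquad t=c\min\Big\{t_*,\frac m{A\sqrt B}\Big\}.$$
Whenever $A_{\max}\ge1$, these choices give
$$\mathfrak R\gtrsim A_{\max}Bt_*^2\wedge\Phi_q(\sqrt B\,t_*).\tag{15}$$

Let $B$ be the largest power of two not exceeding $\kappa\wedge s$. The dense construction proves the general bound with $\kappa\wedge s$ in place of $\kappa$. This replacement does not change the bound. For $q=0$, that follows from $m\ge1$. For $q=1$, it follows because $m\sqrt{s/n_0}$ is the geometric mean of $m^2$ and $s/n_0$.

In case (i), the sparse construction has $A_{\max}B\ge s/(2\kappa)$. Thus (15) gives $\mathfrak R\gtrsim\Phi_q(\sqrt\kappa\lambda_0)$.

In case (ii), take $J=\lfloor p^{1/6}\rfloor$ and let $B$ be the smallest power of two at least $sJ$. Then $B\le\kappa\wedge p$. Form $s$ groups of $J$ coordinates inside one block, and put $c\lambda_0$ on coordinate $\sigma_g$ of group $g$. Every contrast is $1$-sparse, and Lemma A.4 gives $\mathfrak R\gtrsim s\lambda_0^2$. ∎

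## B Proof of Lemmas

### B.1 Proof of Lemma A.1

Let $F$ be the conditional distribution function of $y-x^{\mathrm T}\omega$. The score has mean zero at $\omega$, so
$$\mathcal E(\Delta)=\mathbb E\int_0^{x^{\mathrm T}\Delta}\{F(t\mid x)-F(0\mid x)\}\,dt .$$
Boundedness of the density gives the upper bound. The Lipschitz condition gives
$$\mathcal E(\Delta)\ge\frac{\underline f}4\|\Delta\|_\Sigma^2-\frac{l_0}6\mathbb E|x^{\mathrm T}\Delta|^3 .$$
The third moment is $O(\|\Delta\|_\Sigma^3)$. This proves the lower bound for small $\|\Delta\|_\Sigma$, and convexity along rays proves the rest. ∎

### B.2 Proof of Lemma A.2

The check loss is $1$-Lipschitz. We use symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They bound the $L$th moment norm of the largest absolute centered loss difference by four times that of the corresponding supremum of averages of $\xi_ix_i^{\mathrm T}\Delta$, where the $\xi_i$ are independent signs. By Markov's inequality, a variable exceeds $e^3$ times its $L$th moment norm with probability at most $p^{-3}$.

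For (i), the linear supremum is $M$ times a maximum of $p$ variables of sub-Gaussian norm $\lesssim|I|^{-1/2}$. Its $L$th moment norm is $\lesssim M\sqrt{L/|I|}$.

For (ii), the linear process has sub-Gaussian norm $\lesssim\|\Delta\|/\sqrt{n_*}$. Taking $1/2$-nets, with at most $(5p)^\nu$ points in all, gives
$$\sup_{\Delta\in V,\ \|\Delta\|\le T}|\hat D(\Delta)-\mathbb E\hat D(\Delta)|\lesssim T\sqrt{\nu L/n_*}.$$
If all $\|\Delta_k\|_{\Sigma_k}\le1$, then Lemma A.1 and $(t-a)_+^2\ge t^2/2-a^2$ give $\mathbb E\hat D(\Delta)\ge2c_*\|\Delta\|^2-Ca^2$.

For large $C_*$, it follows that $\hat D(\Delta)\ge2c_*\|\Delta\|^2-c_*T^2$ for such $\Delta$ with $\|\Delta\|\le T$. This proves the claim in that range. If $\|\Delta\|>T$, apply the same inequality to $T\Delta/\|\Delta\|$. Convexity then gives $\hat D(\Delta)\ge c_*T\|\Delta\|$. ∎

### B.3 Proof of Lemma A.3

Let a random vector equal $\operatorname{sign}(v_j)e_j$ with probability $|v_j|/M$, and zero otherwise. Its mean is $v/M$, and its squared $A$-norm is at most one. Take $z$ to be the average of $d$ independent copies. ∎

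### B.4 Proof of Lemma A.4

At most $2^GJ^{G/2}$ words differ from a given word in fewer than $G/2$ places. Greedy selection gives $M\ge(J/4)^{G/2}$ words that pairwise differ in at least $G/2$ places. Here $M\ge16$ and $\log M\ge\frac25G\log J$.

Under the uniform prior on these words, the mutual information is at most $\frac14\log M$. By Fano's inequality, every decoder errs with probability at least $1/2$. An estimate with squared error below $\Lambda/4$ identifies the word, which proves the claim. ∎
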